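\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\wt}{\widetilde}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{rem}{Remark}[section]

\title{Geometric identification and simultaneous tracking for Schr\"odinger equations driven by one scalar control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a bilinear Schr\"odinger equation with discrete spectrum and a bounded continuous controlled potential, started in its ground state. For each small scalar control, one number is recorded: the final population of the ground state. We prove that these numbers determine the underlying Riemannian manifold and both potentials, up to isometry and additive constants, among the equations whose controlled potential factors through no nontrivial submetry. On a closed manifold this condition holds on an explicit open dense set of $C^3$ controlled potentials. For a uniform field, among the bounded $C^1$ domains of $\R^2$, or of $\R^3$, with a single lowest point in the direction of the field, the same numbers determine the domain and any potential continuous on its closure, symmetric or not. As a consequence, in either class, finitely many equations, each of them non-resonant and connected, can simultaneously and approximately track arbitrary trajectories in modulus if and only if no two are isometric.
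\end{abstract}

\section{Introduction}

\subsection{Physical context}

A particle confined to a domain or a manifold $M$, and exposed to a field of adjustable intensity $u(t)$, is described by
\begin{equation}\label{EQ_main}
i\,\partial_t\psi=-\Delta\psi+V(x)\psi+u(t)W(x)\psi ,
\end{equation}
with a Dirichlet condition on the boundary.

Chambrion \cite{Cha} showed that several such particles, all exposed to the same $u$, can be made to follow independently prescribed trajectories, approximately and in modulus. His hypotheses are arithmetic. The eigenvalues of the different species must be jointly rationally independent, and particles of one species must have coupling coefficients of different moduli. The spectral conditions for controllability and tracking were weakened in \cite{BCCS,BCS}, but they remain sufficient conditions on eigenvalues and eigenfunctions.

A more basic question lies behind this theorem. When can a common control tell two particles apart at all? Equivalently, how much of $M$, $V$ and $W$ is revealed by the way a particle reacts to the control?

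For systems with finitely many levels, this is the problem of discrimination \cite{TRLR} and of Hamiltonian identification. Uniqueness from the populations of all levels is studied in \cite{LMRT}. Local uniqueness of the coupling matrix from one population, the free Hamiltonian being known, is proved in \cite{LTRR}. Controllable systems are identified up to a unitary change of basis in \cite{BY}. For equation (\ref{EQ_main}), a unitary change of basis need not have any geometric meaning, and the spectrum alone does not determine $M$ \cite{GWW}. The theorems of \cite{BK,KKL,HLOS} do recover a manifold, but they use data resolved in space, on the boundary or on a known open set.

In this work the input is one scalar function, the output is one probability, and no part of $M$ is known. We show that this suffices to recover $M$, $V$ and $W$ in two situations. In the first, $W$ has no symmetry, in a metric sense defined below. In the second, the field is uniform and $M$ is a bounded $C^1$ domain of dimension two or three with a single lowest point. We know of no earlier result of this kind for (\ref{EQ_main}). In both situations, the hypotheses of \cite{Cha} that relate different equations can then be replaced by a geometric condition which is also necessary.

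\subsection{Mathematical framework}

A \emph{system} is a triple $\Sigma=(M,V,W)$ with the following properties.
\begin{itemize}
\item[(H1)] $M$ is a smooth connected Riemannian manifold without boundary, of dimension $d\geq1$. Its metric completion $\overline M$ is a topological manifold with possibly empty boundary, whose interior is $M$.
\item[(H2)] $V\in L^\infty_{\rm loc}(M)$ is real and bounded below, and the Friedrichs extension $H$ of $-\Delta+V$ has compact resolvent.
\item[(H3)] $W$ is real, bounded and continuous on $\overline M$.
\end{itemize}
This covers closed manifolds, bounded Lipschitz domains, and $\R^d$ with a confining potential. We denote by $\rho$ the length distance on $\overline M$. Its closed balls are compact, by the Hopf--Rinow theorem for length spaces. The lowest eigenvalue of $H$ is simple, and its normalized eigenfunction $\phi$ can be chosen positive and $C^1$ on $M$. We put $\mu=\phi^2\,d{\rm vol}$.

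Controls are piecewise constant functions $u:[0,T]\to\R$, with $T>0$ arbitrary. Let $\Phi^u(t)$ be the propagator of (\ref{EQ_main}). The \emph{response} of $\Sigma$ is the function
$$P_\Sigma(u)=|\langle\Phi^u(T)\phi,\phi\rangle|^2 .$$
Objects attached to a second system $\wt\Sigma$ carry a tilde. We say that $\Sigma$ and $\wt\Sigma$ have the \emph{same response} if, for some $\delta>0$, $P_\Sigma(u)=P_{\wt\Sigma}(u)$ whenever $\|u\|_{L^\infty}+\|u\|_{L^1}\leq\delta$. They are \emph{isometric} if there is a Riemannian isometry $\sigma:M\to\wt M$ such that $\wt V\circ\sigma-V$ and $\wt W\circ\sigma-W$ are constant. Isometric systems have the same response.

A map $\pi$ from $\overline M$ onto a metric space is a \emph{submetry} if it sends the closed ball of center $x$ and radius $r$ onto the closed ball of center $\pi(x)$ and radius $r$, for all $x$ and $r$. Examples are Riemannian coverings, projections of products, and quotients by compact groups of isometries. We call $W$ \emph{asymmetric} if every submetry on whose fibers $W$ is constant is injective. This condition does not involve $V$.

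Proposition \ref{PRO_criterion} gives a sufficient condition for asymmetry in terms of the Taylor polynomial of order three of $W$ at a unique maximum point. On a closed manifold it holds on an open dense subset of $C^3(M)$. On any $M$ it holds for some functions supported in an arbitrarily small ball.

A system is \emph{non-resonant and connected} if the eigenvalues $\lambda_0<\lambda_1<\cdots$ of $H$ are simple, the differences $\lambda_k-\lambda_l$ with $k\neq l$ are pairwise distinct, and the graph that joins $k$ to $l$ when $\langle W\phi_k,\phi_l\rangle\neq0$ is connected. Here $(\phi_k)$ is an orthonormal eigenbasis with $\phi_0=\phi$.

Following \cite{Cha}, we say that $\Sigma_1,\dots,\Sigma_p$ have the \emph{simultaneous tracking property} if the following holds. For each $j$, let $c_j$ be a strongly continuous curve of unitary operators of $L^2(M_j)$, defined on $[0,1]$, with $c_j(0)={\rm Id}$. Let $N$ be an integer and $\epsilon,\delta>0$. Then there are a control $u:[0,T]\to[-\delta,\delta]$ and a continuous nondecreasing surjection $s:[0,T]\to[0,1]$ such that
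$$\Big|\,|\langle\Phi_j^u(t)\phi_l^j,\phi_k^j\rangle|-|\langle c_j(s(t))\phi_l^j,\phi_k^j\rangle|\,\Big|<\epsilon,
\qquad \|\Phi^u_j(T)\phi_l^j-c_j(1)\phi_l^j\|<\epsilon$$
for all $j,k,t$ and all $l\leq N$.

\subsection{Main results}

\begin{theorem}\label{THE_general}
Let $\Sigma$ and $\wt\Sigma$ be two systems with the same response. Their dimensions are not assumed to be equal.
\begin{itemize}
\item[(i)] There are submetries $\pi$ and $\wt\pi$ from the completions of $M$ and $\wt M$ onto one metric space $X$, and a function $w$ on $X$, such that $W-w\circ\pi$ and $\wt W-w\circ\wt\pi$ are constant and $\pi_*\mu=\wt\pi_*\wt\mu$.
\item[(ii)] If $W$ and $\wt W$ are asymmetric, then $\Sigma$ and $\wt\Sigma$ are isometric.
\item[(iii)] If $M$ and $\wt M$ are closed and of equal dimension, and only $W$ is assumed asymmetric, then there is a Riemannian covering $\sigma:\wt M\to M$ such that $\wt V-V\circ\sigma$ and $\wt W-W\circ\sigma$ are constant.
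\end{itemize}
Conversely, two systems related by a covering as in (iii) have the same response.
\end{theorem}

For a uniform field in the physical dimensions, asymmetry is not needed.

\begin{theorem}\label{THE_uniform}
Let $d\in\{2,3\}$. Let $\Omega,\wt\Omega\subset\R^d$ be bounded $C^1$ domains such that $x_1$ attains its minimum at exactly one point of each closure. Let $V,\wt V$ be continuous on these closures. Then $(\Omega,V,x_1)$ and $(\wt\Omega,\wt V,x_1)$ have the same response if and only if there is a map
$$\sigma(x_1,x')=(x_1+a,\;kx'+b),\qquad a\in\R,\ b\in\R^{d-1},\ k\in O(d-1),$$
such that $\sigma(\Omega)=\wt\Omega$ and $\wt V\circ\sigma-V$ is constant.
\end{theorem}

Every bounded domain has a single lowest point for almost every direction of the field, because its support function is differentiable almost everywhere. Convexity, analyticity and simple connectedness are not required.

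\begin{theorem}\label{THE_tracking}
Assume that each of the systems $\Sigma_1,\dots,\Sigma_p$ is non-resonant and connected. They have the simultaneous tracking property if and only if no two of them have the same response. If all the $W_j$ are asymmetric, or if all the systems are as in Theorem \ref{THE_uniform} with the same $d$, this holds if and only if no two of them are isometric.
\end{theorem}

Theorems \ref{THE_general} and \ref{THE_uniform} are uniqueness statements. They use controls of all durations and give no stability estimate. Unlike \cite{Cha}, we do not treat unbounded controlled potentials.

\subsection{Content of the paper}

In Section \ref{SEC_operator} we recover the phase that is missing from the data, and obtain an operator that intertwines the two systems. The second step is the Gelfand--Naimark--Segal construction.

In Section \ref{SEC_geometry} we show that this operator respects distances, and we prove Theorem \ref{THE_general}. The idea of recognizing metric neighborhoods by means of waves comes from the boundary control method \cite{BK,KKL}. Closest to our use of it is Belishev's wave spectrum \cite{Bel}, which rebuilds a sufficiently asymmetric manifold from the unitary class of its minimal Laplacian, starting from neighborhoods of the boundary. Here we start from the level sets of $W$.

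Theorem \ref{THE_uniform} is proved in Section \ref{SEC_uniform} and Theorem \ref{THE_tracking} in Section \ref{SEC_tracking}. Section \ref{SEC_counter} shows that the geometric hypotheses cannot simply be dropped.

\section{From the response to an intertwining operator}\label{SEC_operator}

\subsection{Recovery of the phase}

In Sections \ref{SEC_operator} to \ref{SEC_uniform}, $\Sigma$ and $\wt\Sigma$ have the same response. Adding constants to $V$ and $W$ multiplies the propagator by a number of modulus one. We may therefore assume, for both systems, that
\begin{equation}\label{EQ_normal}
H\phi=0,\qquad \langle W\phi,\phi\rangle=0 .
\end{equation}
For $n\geq1$, define the continuous function
$$m_n(t_1,\dots,t_{n-1})=\langle We^{-it_{n-1}H}W\cdots We^{-it_1H}W\phi,\phi\rangle ,$$
in which $W$ occurs $n$ times.

\begin{prop}\label{PRO_moments}
For every $n$, $m_n=\wt m_n$ on $\R^{n-1}$.
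\end{prop}

\begin{proof}
Fix a control $u$. Since $W$ is bounded, the Dyson series
$\langle\Phi^{\eta u}(T)\phi,\phi\rangle=\sum_{n\geq0}\eta^na_n(u)$
converges for every real $\eta$. Here $a_0=1$ and
$$a_n(u)=(-i)^n\int_{0<s_1<\dots<s_n<T}u(s_1)\cdots u(s_n)\,m_n(s_2-s_1,\dots,s_n-s_{n-1})\,ds .$$
For $n\geq1$, the coefficient of $\eta^n$ in $P_\Sigma(\eta u)$ is $2\Re a_n+\sum_{0<k<n}a_k\overline{a_{n-k}}$. It is the same for both systems.

We argue by induction on $n$. We have $m_1=\wt m_1=0$. Let $n\geq2$, assume the claim for smaller indices, and put $D=(-i)^n(m_n-\wt m_n)$. Then $\Re(a_n(u)-\wt a_n(u))=0$ for every $u$. Polarize this identity and apply it to the indicator functions of $n$ short disjoint intervals. This gives $\Re D=0$ on $(0,\infty)^{n-1}$.

Fix $t_2,\dots,t_{n-1}>0$. Expand $W\phi$ and $\wt W\wt\phi$ in eigenfunctions. By (\ref{EQ_normal}) only positive eigenvalues occur, so
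$$D=\sum_{\omega>0}\gamma_\omega e^{-i\omega t_1},$$
where $\sum|\gamma_\omega|<\infty$ by the Cauchy--Schwarz inequality. For $\omega>0$, the mean value of $e^{i\omega t_1}(D+\overline D)$ over $t_1\in(0,\infty)$ equals $\gamma_\omega$. Hence every $\gamma_\omega$ vanishes, and $D=0$ on $(0,\infty)^{n-1}$.

In each variable separately, $D$ is an absolutely convergent sum of exponentials. Such a sum is zero if it vanishes on a half-line. Extending one variable at a time, we get $D=0$ everywhere.
\end{proof}

\subsection{The intertwining operator}

\begin{prop}\label{PRO_U}
There is a partial isometry $U:L^2(M)\to L^2(\wt M)$ such that
\begin{equation}\label{EQ_U}
U\phi=\wt\phi,\qquad U^*\wt\phi=\phi,\qquad UW=\wt WU,\qquad Ue^{itH}=e^{it\wt H}U\quad(t\in\R).
\end{equation}
\end{prop}

\begin{proof}
Let $A$ be a product of factors $W$ and $e^{itH}$, and let $\wt A$ be the corresponding product for $\wt\Sigma$. Proposition \ref{PRO_moments} gives $\langle A\phi,\phi\rangle=\langle\wt A\wt\phi,\wt\phi\rangle$. Such products are stable under multiplication and adjoints. Therefore $A\phi\mapsto\wt A\wt\phi$ preserves inner products, and extends to a unitary map between the closed spans of these vectors. The two spans reduce the operators concerned. Extend the map by zero on the orthogonal complement.
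\end{proof}

It follows that $U$ intertwines all bounded Borel functions of $H$ and $\wt H$, and that $\wt HU=UH$ on the domain of $H$. Conversely, (\ref{EQ_U}) implies that $P_\Sigma(u)=P_{\wt\Sigma}(u)$ for every control, small or not.

\section{From the intertwining operator to the geometry}\label{SEC_geometry}

\subsection{Two facts about waves}

For a nonempty open set $O\subset\overline M$, put $O_r=\{x:\rho(x,O)<r\}$. We write $L^2(O)$ for $L^2(O\cap M)$. We use two known results.
\begin{itemize}
\item[(W1)] \emph{Finite speed of propagation} (see \cite{Sik}). If $f\in L^2(O)$, then $\cos(t\sqrt H)f$ vanishes almost everywhere on $\{\rho(\cdot,O)>|t|\}$.
\item[(W2)] \emph{Tataru's unique continuation theorem} (\cite{Tat}, see also \cite{KKL,LL}). If $v\in H^1_{\rm loc}(\R\times M)$ solves $(\partial_t^2-\Delta+V)v=0$ and vanishes on $(-r,r)\times(O\cap M)$, then $v$ vanishes on $\{(t,x):|t|+\rho(x,O)<r\}$.
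\end{itemize}
Statement (W2) involves no boundary condition and no completeness, since it is applied in a relatively compact neighborhood of a path in $M$.

\begin{prop}\label{PRO_waves}
The space $L^2(O_r)$ is the closed span of the vectors $\cos(t\sqrt H)f$ with $f\in L^2(O)$ and $|t|<r$.
\end{prop}

\begin{proof}
These vectors lie in $L^2(O_r)$ by (W1). Let $h\in L^2(O_r)$ be orthogonal to all of them. Then $v(t)=\cos(t\sqrt H)h$ vanishes on $O$ for $|t|<r$. Convolve $v$ in time with a mollifier supported in $(-\eta,\eta)$. The result $v_\eta$ is a smooth curve in $D(H)\subset H^2_{\rm loc}(M)$. It solves the wave equation and vanishes on $O$ for $|t|<r-\eta$. By (W2), $v_\eta(0)=0$ on $O_{r-\eta}$. Letting $\eta\to0$ gives $h=0$.
\end{proof}

\subsection{The common quotient}

Let $Z$ be the disjoint union of the completions of $M$ and $\wt M$. We write $\rho$ for the distance in either component, and put $\rho=+\infty$ between the components.

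Call a Borel set $S\subset Z$ \emph{matched} if $U\mathbf 1_{S\cap M}=\mathbf 1_{S\cap\wt M}U$. Matched sets are stable under complements, finite intersections and monotone limits, so they form a $\sigma$-algebra. A function on $Z$ is \emph{matched} if it is measurable for this $\sigma$-algebra. For a bounded real Borel function $F$, the functional calculus shows that this is equivalent to $UF|_M=F|_{\wt M}U$. In particular, the function $W\sqcup\wt W$ is matched.

By (\ref{EQ_U}), every matched set satisfies
\begin{equation}\label{EQ_measure}
\mu(S\cap M)=\langle\mathbf 1_S\phi,U^*\wt\phi\rangle=\langle\mathbf 1_S\wt\phi,\wt\phi\rangle=\wt\mu(S\cap\wt M).
\end{equation}
Since ground states are positive, a nonempty open matched set meets both components.

Let $\mathcal F$ be the set of continuous real matched functions. Write $x\sim y$ if $F(x)=F(y)$ for every $F\in\mathcal F$. The equivalence classes are closed. We call them \emph{leaves}, and we denote the leaf of $x$ by $L(x)$.

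\begin{prop}\label{PRO_leaves}
Every leaf $L$ meets both components of $Z$, and $\rho(\cdot,L)\in\mathcal F$.
\end{prop}

\begin{proof}
Let $O\subset Z$ be open, nonempty and matched. Then $U$ maps $L^2(O\cap M)$ into $L^2(O\cap\wt M)$, and it intertwines the operators $\cos(t\sqrt H)$ of the two systems. By Proposition \ref{PRO_waves}, it maps $L^2(O_r\cap M)$ into $L^2(O_r\cap\wt M)$. The same holds for $U^*$ in the other direction. Hence
$$U\mathbf 1_{O_r}=\mathbf 1_{O_r}U\mathbf 1_{O_r}=\mathbf 1_{O_r}U .$$
So every $O_r$ is matched, which means that $\rho(\cdot,O)$ is matched.

Let $L=L(x)$. The open sets $\{F\neq F(x)\}$, $F\in\mathcal F$, cover $Z\setminus L$. Choose a countable subcover, given by $F_1,F_2,\dots$, and put
$$F=\sum_k2^{-k}\min(1,|F_k-F_k(x)|).$$
Then $F\in\mathcal F$ and its zero set is $L$. Since closed balls are compact, the matched functions $\rho(\cdot,\{F<1/n\})$ increase to $\rho(\cdot,L)$. This function, with values in $[0,+\infty]$, is therefore matched. The set $\{\rho(\cdot,L)<1\}$ is open, nonempty and matched, so it meets both components. Then so does $L$, and $\rho(\cdot,L)$ is finite and continuous.
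\end{proof}

Thus $\rho(x,L')$ has the same value for all $x$ in a leaf $L$. This value is the infimum of the distances between points of $L$ and points of $L'$. We shall often use the following consequence.
\begin{itemize}
\item[(E)] If $x\sim y$ and $x^*$ lies in the component of $x$, there is $y^*\sim x^*$ in the component of $y$ with $\rho(y,y^*)\leq\rho(x,x^*)$.
\end{itemize}

\subsection{Proof of Theorem \ref{THE_general}}

(i) Let $X$ be the set of leaves, with the distance just described. By Proposition \ref{PRO_leaves} and (E), it is a metric space, and the projections $\pi,\wt\pi$ of the two components onto $X$ are submetries. The function $W\sqcup\wt W$ belongs to $\mathcal F$, so it comes from a function $w$ on $X$. Preimages of balls of $X$ are matched. As $X$ is separable, preimages of all Borel sets are matched, and (\ref{EQ_measure}) gives $\pi_*\mu=\wt\pi_*\wt\mu$.

(ii) Both submetries are injective, so $\sigma=\wt\pi^{-1}\circ\pi$ is an isometry between the completions. By (H1) and invariance of domain, $\sigma(M)=\wt M$. By the Myers--Steenrod theorem, $\sigma$ is a smooth Riemannian isometry on $M$. It carries $W$ to $\wt W$, the volume to the volume, and $\mu$ to $\wt\mu$. Hence $\wt\phi\circ\sigma=\phi$. Since $V=\Delta\phi/\phi$, we get $\wt V\circ\sigma=V$.

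(iii) Now $\sigma=\pi^{-1}\circ\wt\pi$ is a submetry from $\wt M$ to $M$, and $\wt W=W\circ\sigma$. A submetry between complete Riemannian manifolds is a $C^1$ Riemannian submersion \cite{BG}. The dimensions are equal and $\wt M$ is closed, so $\sigma$ is a Riemannian covering.

For every bounded Borel function $f$ on $M$, the function $f\sqcup(f\circ\sigma)$ is matched, so $U(f\phi)=(f\circ\sigma)\wt\phi$. For smooth $f$,
$$H(f\phi)=-\big(\Delta f+2\langle\nabla\log\phi,\nabla f\rangle\big)\phi ,$$
and likewise on $\wt M$. The identity $\wt HU=UH$ therefore gives $\nabla\log\wt\phi=\nabla\log(\phi\circ\sigma)$. So $\wt\phi$ is a multiple of $\phi\circ\sigma$, and $\wt V=V\circ\sigma$.

Conversely, given such a covering of degree $n$, the operator $Uf=n^{-1/2}f\circ\sigma$ sends $\phi$ to a positive normalized eigenfunction, which must be $\wt\phi$. It satisfies (\ref{EQ_U}), so the responses agree. \qed

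\subsection{A criterion for asymmetry}

\begin{prop}\label{PRO_criterion}
Assume that $W$ attains its maximum over $\overline M$ at exactly one point $q$, that $q\in M$, and that $W$ is $C^3$ near $q$. Write
$$W(\exp_qv)=W(q)+Q_2(v)+Q_3(v)+o(|v|^3),$$
with $Q_j$ a homogeneous polynomial of degree $j$. If $Q_2$ has simple eigenvalues and $Q_3$ vanishes at none of its eigenvectors, then $W$ is asymmetric.
\end{prop}

\begin{proof}
Consider a submetry on whose fibers $W$ is constant. In this proof, $x\sim y$ means that $x$ and $y$ lie in the same fiber. Property (E) holds. Let $S$ be the set of points that are alone in their fiber. For $x\in S$, the function $\rho(\cdot,x)$ is constant on fibers. It follows that $S$ is closed: if $x_n\in S$ tends to $x$ and $y\sim x$, then $\rho(y,x_n)=\rho(x,x_n)\to0$.

We first show that $S$ contains a neighborhood of $q$. We have $q\in S$, so the fibers near $q$ lie in geodesic spheres around $q$. Let $v,v'$ be unit vectors with $\exp_qsv\sim\exp_qsv'$ for one small $s>0$, and let $t>0$ be small. The only point of the sphere of radius $t$ within distance $|s-t|$ of $\exp_qsv'$ is $\exp_qtv'$. By (E), $\exp_qtv\sim\exp_qtv'$. We obtain an equivalence relation on unit vectors that does not depend on the radius. The polynomials $Q_2$ and $Q_3$ are constant on its classes. If $\{e\}$ is a class, then
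$$|v-e|=\lim_{s\to0}s^{-1}\rho(\exp_qsv,\exp_qse)$$
is constant on classes, and so is $\langle v,e\rangle$.

Let $e_1,\dots,e_d$ be unit eigenvectors of $Q_2$, ordered by decreasing eigenvalue. Suppose that $\{e_1\},\dots,\{e_{j-1}\}$ are classes. The unit vectors orthogonal to them form a union of classes. On this set $Q_2$ is maximal exactly at $\pm e_j$, and $Q_3(e_j)\neq Q_3(-e_j)$. So $\{e_j\}$ is a class. By induction all coordinates are constant on classes, and $S$ contains a neighborhood of $q$.

Now let $z\in M$ be a limit of interior points of $S$. Then $z\in S$. Let $B$ be a small convex ball around $z$, let $y\in B$ and let $y'\sim y$. Then $y'\in B$, and $\rho(x,y)^2=\rho(x,y')^2$ for all $x$ in a nonempty open subset of $B$. Differentiating in $x$ gives $\exp_x^{-1}y=\exp_x^{-1}y'$, so $y=y'$. Thus $B\subset S$. Since $M$ is connected, $M\subset S$. Since $S$ is closed, $S=\overline M$.
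\end{proof}

\begin{rem}
Let $M$ be closed, and require in addition that $Q_2$ be nondegenerate. The hypotheses then define an open subset of $C^3(M)$. This subset is dense. A first small perturbation makes the maximum unique and nondegenerate, with simple eigenvalues. A second one, vanishing to order three at $q$, adjusts $Q_3$.
\end{rem}

\section{Identification by a uniform field}\label{SEC_uniform}

We prove the nontrivial implication in Theorem \ref{THE_uniform}. The space $Z$ is now the disjoint union of the closures of $\Omega$ and $\wt\Omega$. We write $\dist$ for the Euclidean distance. In each component, $\rho$ lies between $\dist$ and a constant multiple of $\dist$.

Translate each domain so that its lowest point is the origin. The normalized functions $W$ and $\wt W$ have the same range, because every leaf meets both components. They therefore differ from $x_1$ by the same constant. So $x_1\in\mathcal F$, and the two origins form a leaf. We let $O(d-1)$ act on $\R^d$ through the variable $x'$.

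\subsection{The leaves near the lowest point}

Both boundaries are tangent to $\{x_1=0\}$ at the origin. For small $\eta$, both domains therefore contain the convex set
$$\Gamma=\{x:\ |x|<\eta,\ x_1>|x|/2\}.$$

\begin{prop}\label{PRO_tip}
After applying an element of $O(d-1)$ to the second system, there is a closed subgroup $K\subset O(d-1)$ such that $L(x)=Kx\sqcup Kx$ for every $x\in\Gamma$.
\end{prop}

\begin{proof}
Let $x\in\Gamma$ and $y\sim x$. Then $y_1=x_1$ and $|y|\leq\rho(y,0)=\rho(x,0)=|x|$. Hence $y\in\Gamma$, and so $|y|=|x|$. In particular, the leaf of a point of $\Gamma$ on the axis consists of the two copies of this point.

Write the other points of $\Gamma$ as $(a,r\theta)$, with $r>0$ and $\theta\in\mathbf S^{d-2}$. We have shown that $a$ and $r$ are constant on their leaves. Suppose that $(a,r\theta)\sim(a,r\theta')$ and that $(a^*,r^*\theta)\in\Gamma$. Among the points with coordinates $(a^*,r^*)$, only $(a^*,r^*\theta')$ lies within distance $|(a,r)-(a^*,r^*)|$ of $(a,r\theta')$. By (E), $(a^*,r^*\theta)\sim(a^*,r^*\theta')$.

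We thus get a partition of $\mathbf S^{d-2}\sqcup\mathbf S^{d-2}$ that does not depend on $(a,r)$. Its classes are closed and meet both copies. The angular distance to a class is constant on each class, so (E) holds for this partition. We claim that
\begin{equation}\label{EQ_claim}
\theta\sim\theta'\ \Longrightarrow\ \exists k\in O(d-1):\quad k\theta=\theta'\ \text{ and }\ k\vartheta\sim\vartheta\ \text{ for all }\vartheta ,
\end{equation}
where $k$ is viewed as a map from the copy containing $\theta$ to the copy containing $\theta'$.

We use the following remark on equivalence relations. Suppose that each of $\alpha_+,\alpha_-$ is equivalent to one of $\beta_+,\beta_-$, and conversely. If $\alpha_+\sim\beta_+$, then $\alpha_-\sim\beta_-$. Indeed, otherwise we would have $\alpha_-\sim\beta_+\sim\alpha_+\sim\beta_-$. For $d=2$ the sphere has two points, and this remark is (\ref{EQ_claim}).

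Let $d=3$, so that the spheres are circles. If there is only one class, (\ref{EQ_claim}) is clear. Otherwise let $\Lambda$ be a class, and let $\ell>0$ be its distance to some other class. Every point of $\Lambda$ is joined to that class by an arc of length $\ell$ which contains no other point of $\Lambda$. So $\Lambda$ is finite.

Let $\theta,\theta'\in\Lambda$, and choose $s_0>0$ such that the arcs complementary to $\Lambda$ are longer than $4s_0$. By (E), $\theta+s_0$ is equivalent to a point within $s_0$ of $\theta'$. That point is at distance $s_0$ from $\Lambda$, so it equals $\theta'+\kappa s_0$ with $\kappa=\pm1$. For $0<s<s_0$, the point $\theta+s$ is equivalent to a point within $s_0-s$ of $\theta'+\kappa s_0$ and at distance $s$ from $\Lambda$. Hence $\theta+s\sim\theta'+\kappa s$.

In the same way, each of the two short half-arcs issued from $\theta$ is pointwise equivalent to one of the two half-arcs issued from $\theta'$, and conversely. By the remark above, if two half-arcs are pointwise equivalent, so are the opposite half-arcs. This holds at every pair of equivalent points.

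Define $k(\theta+s)=\theta'+\kappa s$ for all $s$. The closed set $\{\vartheta:k\vartheta\sim\vartheta\}$ contains an arc. By the previous paragraph, every arc in this set can be prolonged beyond its endpoints. So the set is the whole circle, which proves (\ref{EQ_claim}).

Apply (\ref{EQ_claim}) to two points in different copies, and move the second system by $k^{-1}$. Then the two copies of each $\vartheta$ are equivalent. Let $K$ be the closed group of elements of $O(d-1)$ that preserve every class. By (\ref{EQ_claim}), it acts transitively on each class within each copy.
\end{proof}

\subsection{The leaves in the whole domain}

\begin{prop}\label{PRO_global}
We have $\Omega=\wt\Omega$, and $L(x)=Kx\sqcup Kx$ for every $x\in\Omega$.
\end{prop}

\begin{proof}
Let $G$ be the interior of the set of $x\in\R^d$ such that $Kx\subset\Omega\cap\wt\Omega$ and $Kx\sqcup Kx$ is a leaf. It is $K$-invariant and contains $\Gamma$. By symmetry it suffices to prove that $G=\Omega$. Suppose not.

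Since $\Omega$ is connected, $\partial G$ meets $\Omega$. Choose $x\in G$ so close to a point of $\partial G\cap\Omega$ that a nearest point $z$ of $\R^d\setminus G$ belongs to $\Omega$. Put $R=|z-x|$. All the open balls $B(kx,R)$, $k\in K$, lie in $G$. By (E), leaves vary continuously in the Hausdorff distance. Moving from $x$ to $z$ along the segment gives
$$L(z)=Kz\sqcup Kz .$$

\emph{Step 1: $Kz\subset\Omega\cap\wt\Omega$.} Suppose that $kz\in\partial\Omega'$, where $\Omega'$ is one of the two domains. The $C^1$ domain $k^{-1}\Omega'$ contains $G$ and has $z$ on its boundary. It contains at most one ball of radius $R$ that touches $z$. Hence $x$ is the only point of $Kx$ nearest to $z$. Put $\nu=(z-x)/R$, so that $k\nu$ is the outer normal to $\Omega'$ at $kz$.

For small $s>0$, the point $z_s=z+s\nu$ lies in $\Omega$. The function $\dist(\cdot,Kx)$ is differentiable at $z$ with gradient $\nu$, because the nearest point is unique. So
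$$\rho(z_s,L(x))\geq\dist(z_s,Kx)=R+s+o(s).$$
By (E), there is $y_s\sim z_s$ in the closure of $\Omega'$ with $|y_s-kz|\leq s$. Since the boundary is $C^1$, we have $\langle y_s-kz,k\nu\rangle\leq o(s)$, and hence $|y_s-kx|\leq R+o(s)$. Thus $y_s$ is within Euclidean distance $o(s)$ of the ball $B(kx,R)\subset\Omega'$. It follows that
$$\rho(y_s,L(x))\leq\rho(y_s,kx)\leq R+o(s).$$
This contradicts Proposition \ref{PRO_leaves}, since $y_s\sim z_s$.

\emph{Step 2: $z\in G$.} By Step 1, there is $\eta>0$ such that both domains contain the $4\eta$-neighborhood of $Kz$. For points within $\eta$ of $Kz$, distances smaller than $2\eta$ are then the same for $\rho$ and for $\dist$.

Let $z^*\in B(z,\eta)$, and let $y\sim z^*$ lie in either component. Then $\dist(y,Kz)<\eta$. For $\xi$ in the nonempty open set $G\cap B(z,\eta)$,
$$\dist(\xi,Ky)=\rho(y,L(\xi))=\rho(z^*,L(\xi))=\dist(\xi,Kz^*).$$
Call this function $f(\xi)$, and fix a point $\xi$ of this open set at which $f^2$ is differentiable. In each of the sets $Ky$ and $Kz^*$, a point nearest to $\xi$ must equal $q=\xi-\frac12\nabla(f^2)(\xi)$. The two orbits meet, so $y\in Kz^*$. Thus $L(z^*)\subset Kz^*\sqcup Kz^*$.

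Conversely, let $k\in K$. Both copies of $k\xi$ belong to $L(\xi)$, so they are at distance $f(\xi)$ from $L(z^*)$. The only point of $Kz^*$ that close to $k\xi$ is $kq$. Hence $L(z^*)$ contains both copies of $kq$, for every $k$. So $L(z^*)=Kz^*\sqcup Kz^*$. We obtain $B(z,\eta)\subset G$, which contradicts $z\notin G$.
\end{proof}

\subsection{Recovery of the potential}

\begin{prop}\label{PRO_potential}
We have $UV=\wt VU$.
\end{prop}

\begin{proof}
By Proposition \ref{PRO_global}, the two copies of a $K$-invariant open subset of $\Omega$ form the preimage of an open subset of $X$. So $U$ commutes with multiplication by bounded $K$-invariant functions. We distinguish two cases.

If $K$ is finite, almost every point of $\Omega$ lies in a ball $D\subset\Omega$ whose images $kD$ are disjoint. We identify $L^2(KD)$ with $L^2(D;\C^K)$. Let $(e_m)$ be the canonical basis of $\C^K$, let $\Delta_D=\Delta$, and put $n_m=0$.

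If $K$ is infinite, then $d=3$ and $K$ contains the rotations. The complement of the axis in $\Omega$ is connected. It has the form $D\times\mathbf S^1$, where $D$ is a connected open subset of the half-plane $\{(a,r):r>0\}$. We identify $L^2(\Omega)$ with $L^2(D,r\,da\,dr;L^2(\mathbf S^1))$. Let $(e_m)$ be the Fourier basis, let $\Delta_D=\partial_a^2+\partial_r^2+r^{-1}\partial_r$, and put $n_m=m^2/r^2$.

In both cases $-\Delta(fe_m)=(-\Delta_Df+n_mf)e_m$ for $f\in C_c^\infty(D)$. The potentials act as bounded operator-valued functions $v,\wt v$ on $D$. Since $U$ commutes with scalar functions on $D$, it also acts as a bounded operator-valued function $c=(c_{lm})$.

Apply $\wt HU=UH$ to $fe_m$ and take the component along $e_l$. Since $D(\wt H)\subset H^2_{\rm loc}$, we find that $c_{lm}\in H^2_{\rm loc}(D)$ and
$$2\nabla c_{lm}\cdot\nabla f+(\Delta_Dc_{lm})f=\big((n_l-n_m)c_{lm}+(\wt vc-cv)_{lm}\big)f .$$
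Take $f$ locally equal to $1$, and then locally equal to a coordinate. This shows that $c_{lm}$ is constant and that
$$(\wt vc-cv)_{lm}=(n_m-n_l)c_{lm}.$$
In the first case the right-hand side is zero. In the second case it is a constant multiple of $r^{-2}$. The left-hand side is bounded, and $r$ takes arbitrarily small values on $D$ because $\Gamma\subset\Omega$. So the right-hand side is zero in this case too.
\end{proof}

The function $V\sqcup\wt V$ is continuous on $Z$, and it is matched by Proposition \ref{PRO_potential}. It is therefore constant on leaves. Proposition \ref{PRO_global} now gives $V=\wt V$, and Theorem \ref{THE_uniform} is proved. \qed

\section{Simultaneous tracking}\label{SEC_tracking}

We prove the first assertion of Theorem \ref{THE_tracking}. The second then follows from Theorems \ref{THE_general} and \ref{THE_uniform}. The proof combines the averaging method of \cite{Cha12,BCS} with Goursat's lemma. For finite-dimensional criteria of the same type, see \cite{TRLR,BST}.

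If two of the systems have the same response, Proposition \ref{PRO_U} shows that their ground state populations agree for every control. One cannot be kept near $1$ while the other is brought near $0$, so tracking fails. From now on, no two responses are the same.

\subsection{Averaging}

Put $H=\bigoplus_jH_j$ and $W=\bigoplus_jW_j$, with the normalization (\ref{EQ_normal}). Let $\Pi_\lambda$ be the spectral projections of $H$, and set
$$W^{(\omega)}=\sum_{\lambda-\lambda'=\omega}\Pi_\lambda W\Pi_{\lambda'} .$$
The operator $Y(t)=e^{itH}\Phi^u(t)$ solves $\dot Y=-iu(t)e^{itH}We^{-itH}Y$.

Fix $\delta>0$. Call a curve of unitary operators issued from the identity \emph{attainable} if propagators of this equation, with $|u|\leq\delta$ and any prescribed initial time, approximate it strongly and uniformly, up to a nondecreasing reparametrization. Attainable curves are stable under concatenation and uniform strong limits. Let $\mathfrak g$ be the set of bounded skew-adjoint $A$ such that $(e^{s\tau A})_{0\leq s\leq1}$ is attainable for every real $\tau$. By the Trotter and commutator formulas, $\mathfrak g$ is a real Lie algebra.

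\begin{prop}\label{PRO_average}
The complexification of $\mathfrak g$ contains $W^{(\omega)}$ for every real $\omega$.
\end{prop}

\begin{proof}
Take $u(t)=\eta\cos(\omega t+\theta)$ and use the slow time $\tau=\eta(t-t_0)$. The equation becomes $Y'=A_\eta(\tau)Y$, with $\|A_\eta\|\leq\|W\|$. Put
$$A=-\tfrac i2\big(e^{-i\theta}W^{(\omega)}+e^{i\theta}W^{(-\omega)}\big),\qquad R_\eta(\tau)=\int_0^\tau(A-A_\eta(s))\,ds .$$
Testing on eigenvectors shows that $R_\eta\to0$ strongly as $\eta\to0$, uniformly for bounded $\tau$. With $Y(0)={\rm Id}$, an integration by parts gives
$$Y(\tau)^{-1}e^{\tau A}-{\rm Id}=Y(\tau)^{-1}R_\eta(\tau)e^{\tau A}+\int_0^\tau Y^{-1}(A_\eta R_\eta-R_\eta A)e^{sA}\,ds .$$
The right-hand side tends to zero in the same sense. Since $W$ is bounded, $u$ may be replaced by a piecewise constant function close to it in $L^1$. Replacing $\theta$ by $\theta+\pi$ changes the sign of $A$. So $A\in\mathfrak g$ for every $\theta$.
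\end{proof}

\subsection{The Lie algebra}

Let $\mathfrak s_j$ be the Lie algebra of traceless complex matrices with finitely many nonzero entries in the basis $(\phi^j_k)_k$. It is simple. Let $\mathfrak l$ be the complex Lie algebra generated by the operators $(\ad W^{(0)})^nW^{(\omega)}$, with $n\geq0$ and $\omega\neq0$. By Proposition \ref{PRO_average}, it lies in the complexification of $\mathfrak g$.

For $\omega\neq0$, each component of $W^{(\omega)}$ is a multiple of a single off-diagonal matrix unit $E_{kl}$, because the gaps of each system are distinct. Hence $\mathfrak l\subset\bigoplus_j\mathfrak s_j$. By connectedness, $\mathfrak l$ projects onto each $\mathfrak s_j$. It is stable under adjoints, under $\ad H$ and under $\ad W^{(0)}$.

\begin{prop}\label{PRO_Lie}
We have $\mathfrak l=\bigoplus_j\mathfrak s_j$.
\end{prop}

\begin{proof}
We first show that $\mathfrak l$ projects onto every sum $\mathfrak s\oplus\wt{\mathfrak s}$ of two factors. Otherwise, by simplicity, its projection is the graph of an isomorphism $\alpha:\mathfrak s\to\wt{\mathfrak s}$. This isomorphism respects adjoints, $\ad H$ and $\ad W^{(0)}$. It maps the first component of $W^{(\omega)}$ to the second, for every $\omega\neq0$.

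For $k\geq1$, $\alpha(E_{k0})$ is an eigenvector of $\ad\wt H$ with eigenvalue $\lambda_k$. So
$$\alpha(E_{k0})=\gamma_k\wt E_{a_kb_k},\qquad \wt\lambda_{a_k}-\wt\lambda_{b_k}=\lambda_k .$$
For $k\neq l$ we have $[E_{k0},E_{0l}]\neq0$, which forces $a_k=a_l$ or $b_k=b_l$. The pairs $(a_k,b_k)$ are distinct. Hence either all the $a_k$ are equal or all the $b_k$ are equal. The first case is impossible, since $\lambda_k\to+\infty$ and $\wt\lambda_{b_k}\geq0$. So $b_k=b$ for all $k$.

The $E_{k0}$ and their adjoints generate $\mathfrak s$, so $b$ and the $a_k$ exhaust the levels of $\wt H$. Comparing the order of the eigenvalues gives $b=0$, $a_k=k$ and $\wt\lambda_k=\lambda_k$. The relation $[[E_{k0},E_{0k}],E_{k0}]=2E_{k0}$ gives $|\gamma_k|=1$. Thus $\alpha$ is the conjugation by the unitary operator $U:\phi_k\mapsto\gamma_k\wt\phi_k$, where $\gamma_0=1$.

This operator carries the first controlled potential to the second, up to a diagonal operator. As $\alpha$ respects $\ad W^{(0)}$, the difference commutes with $\wt{\mathfrak s}$. It is therefore scalar, and it is zero by (\ref{EQ_normal}). So (\ref{EQ_U}) holds and the two responses agree, which we have excluded.

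Now fix $j$. For each $j'\neq j$, the elements of $\mathfrak l$ whose component $j'$ vanishes form an ideal that projects onto $\mathfrak s_j$. The iterated bracket of these ideals is supported in the component $j$. It still projects onto $\mathfrak s_j$, because $[\mathfrak s_j,\mathfrak s_j]=\mathfrak s_j$. So $\mathfrak s_j\subset\mathfrak l$.
\end{proof}

\subsection{End of the proof}

By Proposition \ref{PRO_Lie}, $\mathfrak g$ contains $\bigoplus_j\mathfrak{su}(m)$ for every $m$, acting on the first $m$ levels of each system. Every continuous curve in $\prod_jSU(m)$ issued from the identity is therefore attainable.

We reduce to such curves as in \cite{Cha}. For large $m>N+1$, project the vectors $c_j(s)\phi^j_l$, $l\leq N$, onto the first $m$ levels, and orthonormalize them. This changes them by a uniformly small amount. The resulting curve of frames lifts to a curve in $SU(m)$ issued from the identity.

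We obtain a control for which $Y(t)\phi_l^j$ stays within $\epsilon/2$ of $c_j(s(t))\phi_l^j$. The coordinates of $Y(t)\phi^j_l$ and of $\Phi^u(t)\phi^j_l$ have the same moduli. Finally, prolong the control by zero, which leaves $Y$ constant. By almost periodicity, there are arbitrarily large times $T$ at which $e^{-iTH}$ moves each of the vectors $Y\phi_l^j$, $l\leq N$, by less than $\epsilon/2$. Stopping at such a time gives the final condition. \qed

\section{Identification without geometric hypotheses is impossible}\label{SEC_counter}

The first example shows that asymmetry cannot be dropped from Theorem \ref{THE_general} (ii), and that the hypothesis on the lowest point cannot be dropped from Theorem \ref{THE_uniform} when $d=3$.

\begin{prop}
For $R>1$, let $\Omega_R=\{x\in\R^3:x_1^2+(|x'|-R)^2<1\}$ and $V=1/(4|x'|^2)$. The systems $(\Omega_R,V,x_1)$ all have the same response, and no two are isometric.
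\end{prop}

\begin{proof}
The rotation invariant functions contain the ground state and are preserved by the dynamics. On these functions, multiplication by $(2\pi|x'|)^{1/2}$ transforms $-\Delta+V$ into the Dirichlet Laplacian of a unit disc in the variables $(x_1,|x'|)$. It leaves $W=x_1$ unchanged. So the response does not depend on $R$. The volumes of the domains are all different.
\end{proof}

The second example shows that some restriction on the dimension is needed in Theorem \ref{THE_uniform}. We do not know the smallest dimension in which that theorem fails.

\begin{prop}
There are smooth bounded strictly convex domains $\Omega,\wt\Omega\subset\R^{17}$ such that $(\Omega,0,x_1)$ and $(\wt\Omega,0,x_1)$ have the same response and are not isometric.
\end{prop}

\begin{proof}
By \cite{FKM}, there are two homogeneous quartic polynomials $F,\wt F$ on $\R^{16}$, not related by any orthogonal map, which both satisfy
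$$|\nabla F(y)|^2=16|y|^6,\qquad\Delta F(y)=-8|y|^2 .$$
They define the two isoparametric families with multiplicities $(4,3)$. Put $\Omega=\{|x|^4+\eta F(x')<1\}$ and define $\wt\Omega$ likewise. For small $\eta>0$ these domains are smooth and strictly convex. An isometry between the systems would fix the center of symmetry and preserve $x_1$. It would thus carry $F$ to $\wt F$, which is impossible.

On $\mathbf S^{15}$ we have $|\nabla F|^2=16(1-F^2)$ and $\Delta F=-8-72F$. So the spherical Laplacian acts by the same formula on polynomials in $F$ and on polynomials in $\wt F$, without raising the degree. The relations $\int\Delta(F^n)=0$ then show that $F$ and $\wt F$ have the same moments, and hence the same distribution.

Let $J$ be the conditional expectation given $F$, followed by the map $h(F)\mapsto h(\wt F)$. It is a partial isometry of $L^2(\mathbf S^{15})$. It preserves positivity, commutes with the spherical Laplacian, and intertwines the multiplications by $h(F)$ and $h(\wt F)$.

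Let $J$ act on the angular part of $x'$. It then commutes with $x_1$ and with the Laplacian of $\R^{17}$, and it intertwines the indicator functions of the two domains. So it intertwines their Dirichlet Laplacians. The projection $J^*J$ commutes with $H$ and does not annihilate the positive function $\phi$, so it fixes $\phi$. Then $J\phi$ is a nonnegative normalized eigenfunction, that is, $J\phi=\wt\phi$. Thus $J$ satisfies (\ref{EQ_U}), and the responses agree.
\end{proof}

\end{document}
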